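# Sharp Degree Bounds for Differential LPV Output-Feedback Controllers of Discrete-Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Discrete-Time (DT) nonlinear system can be controlled by embedding its differential form in a Linear Parameter-Varying (LPV) model and realizing an LPV controller through a path integral. The controller is usually given the same affine dependence on the current scheduling value as the model. We determine what this restriction costs for affine models on a polytope with constant input, measurement and feedthrough matrices. The benchmark is the best $\ell_2$-gain that a constant quadratic storage function certifies under unrestricted dependence. For every odd $d\ge3$, we construct a controller of the order of the plant and of polynomial degree $d$ that loses at most a factor $\sec(\pi/2d)$. This factor is sharp, even for controllers of degree $d+1$ and any order, judged by their true worst-case gain. For degrees one and two no finite factor exists. Affine controllers are lossless on simplices, and their worst-case loss is unbounded on every other polytope. The degree bounds carry over to the tracking gain of the realized nonlinear controller.

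## I. Introduction

The *Linear Parameter-Varying* (LPV) framework turns nonlinear controller design into convex optimization. Koelewijn, Tóth and Weiland [1] use it for output-feedback tracking of *Discrete-Time* (DT) nonlinear systems. They embed the differential form of the plant in an LPV model, synthesize a differential controller with a constant quadratic storage function, and integrate it along a path. Model and controller are taken from one function class, and the affine class gives finitely many *Linear Matrix Inequalities* (LMIs). This raises a question: *if the model is affine, which scheduling dependence does the controller need, and how much is lost with less?*

Existing methods avoid this question in several ways. Vertex controllers can be interpolated [2], but a box has exponentially many vertices. The controller can be eliminated [3] and then reconstructed by matrix inversions at each scheduling value [4], an approach still in use [5]. Polynomial dependence is used in [6], and strictly feasible parameter-dependent LMIs on compact sets have polynomial solutions [7]. That existence result gives no degree that works for all plants. In two-stage robust linear programming, affine policies are optimal on simplices and can be poor otherwise [8]. We know of no corresponding result for output-feedback synthesis, and of no plant-independent bound on the loss at a fixed degree.

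Our main contribution is the exact worst-case loss at every positive degree, for the affine models and the storage functions of [1]:

| Controller degree | 1, 2 | 3, 4 | 5, 6 | $d,\ d+1$ ($d$ odd) |
|---|---|---|---|---|
| Worst-case factor in the gain | $\infty$ | $2/\sqrt3\approx1.155$ | $\approx1.051$ | $\sec(\pi/2d)$ |

The upper bounds do not depend on the number of states, scheduling variables or vertices. The lower bounds cannot be evaded by more controller states or a better storage function.

Section II defines the problem. Section III constructs the controllers, and Section IV proves the lower bounds. Section V treats a two-state nonlinear plant on which affine designs do no better than pure feedforward. Section VI concludes.

### A. Notation

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and the $\ell_2$ norm is $\|\cdot\|_2$. A contraction is a matrix of norm at most one. We write $\operatorname{col}$ for vertical stacking and $\dagger$ for the pseudoinverse. Empty matrices are allowed. The Chebyshev polynomial $\mathsf T_d$ satisfies $\mathsf T_d(\cos\theta)=\cos d\theta$. We write $\pi/2d$ for $\pi/(2d)$ and put $\sec(\pi/2)=\infty$.

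## II. Problem Definition

As in [1], the generalized plant is

$$
\begin{aligned}
x_{k+1}&=f(x_k)+B_{\rm w}w_k+B_{\rm u}u_k,\\
z_k&=h(x_k)+D_{\rm zw}w_k+D_{\rm zu}u_k,\\
y_k&=C_{\rm y}x_k+D_{\rm yw}w_k,
\end{aligned}\tag{1}
$$

with $f,h$ continuously differentiable on $\mathbb R^{n_{\rm x}}$. Let $\mathcal P\subset\mathbb R^{n_\rho}$ be a polytope with nonempty interior. An *affine embedding* consists of a continuous map $\psi:\mathbb R^{n_{\rm x}}\to\mathcal P$ and affine functions $A,C_{\rm z}$ with $\partial f/\partial x=A\circ\psi$ and $\partial h/\partial x=C_{\rm z}\circ\psi$. It gives the LPV model

$$
\begin{bmatrix}\delta x_{k+1}\\ \delta z_k\end{bmatrix}
=T(\rho_k)\begin{bmatrix}\delta x_k\\ \delta w_k\end{bmatrix}+\mathbf B\,\delta u_k,\qquad
\delta y_k=\mathbf C\begin{bmatrix}\delta x_k\\ \delta w_k\end{bmatrix},\tag{2}
$$

where

$$
T(\rho)=\begin{bmatrix}A(\rho)&B_{\rm w}\\ C_{\rm z}(\rho)&D_{\rm zw}\end{bmatrix},\quad
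\mathbf B=\begin{bmatrix}B_{\rm u}\\ D_{\rm zu}\end{bmatrix},\quad
\mathbf C=\begin{bmatrix}C_{\rm y}&D_{\rm yw}\end{bmatrix}.
$$

A differential controller, of any finite order, has the form

$$
\begin{bmatrix}\delta u_k\\ \delta x_{{\rm c},k+1}\end{bmatrix}
=K(\rho_k)\begin{bmatrix}\delta y_k\\ \delta x_{{\rm c},k}\end{bmatrix}.\tag{3}
$$

It has *degree $d$* if the entries of $K$ are polynomials of total degree at most $d$. The closed-loop system matrix is affine in $(T,K)$. We omit $\delta$ when only (2) and (3) are involved.

**Definition 1 (Certified controller).** A controller is *certified at level* $\gamma>0$ if there is a constant $\Pi\succ0$ such that the closed loop, with state $\chi=\operatorname{col}(x,x_{\rm c})$ and next state $\chi_+$, satisfies

$$
\chi_+^\top\Pi\chi_++|z|^2<\chi^\top\Pi\chi+\gamma^2|w|^2\tag{4}
$$

for all $\rho\in\mathcal P$ and $(\chi,w)\ne0$.

**Definition 2 (Optimal gains).** For a model (2):

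- $\gamma_*$ is the infimal certified level over all controllers, with arbitrary dependence on $\rho$.
- $\gamma_d$ is the infimal certified level over controllers of degree $d$.
- $\underline\gamma_d$ is the infimum, over controllers of degree $d$, of the true gain $\sup\|z\|_2/\|w\|_2$. The supremum is over $\rho\in\mathcal P^{\mathbb N}$ and $0\ne w\in\ell_2$, with zero initial state.

Clearly $\underline\gamma_d\le\gamma_d$ and $\gamma_*\le\gamma_d$. We bound $\gamma_d/\gamma_*$ from above and the worst case of $\underline\gamma_d/\gamma_*$ from below. Two classical results are used.

**Lemma 3 (Matrix completion [9], [10]).** *If $[a\ \ b]$ and $\operatorname{col}(a,c)$ are contractions, then $\begin{bmatrix}a&b\\c&p\end{bmatrix}$ is a contraction for some $p$. If both have norm less than one, then $p=-c(I-a^\top a)^{-1}a^\top b$ gives norm less than one.*

**Lemma 4 (M. Riesz [11, Sec. 5.1]).** *A nonzero real trigonometric polynomial of degree at most $d$ whose modulus is maximal at $0$ has no zero in $(-\pi/2d,\pi/2d)$.*

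## III. Controller Synthesis Method

### A. Overview

Throughout this section $d\ge3$ is odd, and

$$\varepsilon=\cos(\pi/2d),\qquad \tau=\sin(\pi/2d).$$

The construction has three steps.

1. A solution of the unrestricted problem supplies two contractions, one for control and one for estimation.
2. The estimation part of the storage is multiplied by $\varepsilon^{-2}$. The two contractions can then be joined by a polynomial, which defines the controller.
3. The controller is realized by the path integral of [1].

### B. Polynomial matrix completion

The completion in Lemma 3 is rational in the data. Approximating it is not enough, because any excess of the norm over one can accumulate in a feedback loop. We need a polynomial completion with no excess.

**Lemma 5 (Polynomial completion).** *For given matrix sizes, there is a polynomial map of degree at most $d$ of the form*

$$
\Psi(a,b,c)=\begin{bmatrix}\varepsilon a&\tau a&b\\ \tau a&*&*\\ c&*&*\end{bmatrix}
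$$

*such that $\|\Psi\|\le1$ whenever $[a\ \ b]$ and $\operatorname{col}(a,c)$ are contractions.*

*Proof.* Define

$$
\varphi_0(\sigma)=\frac{\varepsilon\sigma-\mathsf T_d(\varepsilon\sigma)}{1-\varepsilon^2\sigma^2},\quad
\varphi_1(\sigma)=(1-\sigma^2)\varphi_0(\sigma)-\varepsilon\sigma,\quad
\varphi_2(\sigma)=\frac{\tau^2\sigma^2\varphi_0(\sigma)-\varepsilon\sigma}{1-\sigma^2}.
$$

Since $\mathsf T_d(\pm1)=\pm1$ and $\mathsf T_d(\pm\varepsilon)=0$, these are odd polynomials of degrees at most $d-2$, $d$ and $d-2$. For an odd polynomial $\varphi(\sigma)=\sigma\tilde\varphi(\sigma^2)$, put $\varphi(a)=a\tilde\varphi(a^\top a)$. Take

$$
\Psi=\begin{bmatrix}
\varepsilon a&\tau a&b\\
\tau a&\varphi_1(a)&-\tau\varphi_0(a)a^\top b\\
c&-\tau ca^\top\varphi_0(a)&c\,\varphi_2(a)^\top b
\end{bmatrix}.
$$

After padding with zeros and a singular value decomposition, we may assume that $a$ is square and diagonal with entries in $[0,1]$. Put $s=(I-a^2)^{1/2}$. The hypotheses give $c=Zs$ and $b=sZ'$ with contractions $Z,Z'$, so

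$$\Psi(a,b,c)=\operatorname{diag}(I,I,Z)\,\Psi(a,s,s)\operatorname{diag}(I,I,Z').$$

It therefore suffices to treat scalars $a=\sigma$ and $b=c=s=\sqrt{1-\sigma^2}$. Then

$$
\Psi=\begin{bmatrix}\varepsilon\sigma&m^\top\\ m&-\varepsilon\sigma I+\varphi_0(\sigma)nn^\top\end{bmatrix},\qquad
m=\begin{bmatrix}\tau\sigma\\ s\end{bmatrix},\quad n=\begin{bmatrix}s\\-\tau\sigma\end{bmatrix}.
$$

Here $m\perp n$ and $|m|^2=|n|^2=1-\varepsilon^2\sigma^2$. This symmetric matrix has eigenvalues $\pm1$ on the span of $\operatorname{col}(1,0)$ and $\operatorname{col}(0,m)$. Its eigenvalue on $\operatorname{col}(0,n)$ is $-\mathsf T_d(\varepsilon\sigma)\in[-1,1]$. ∎

For $d=3$, the formulas reduce to $\varphi_0(\sigma)=4\varepsilon\sigma$ and $\varphi_2(\sigma)=-\varepsilon\sigma$.

### C. Differential controller synthesis

**Theorem 6 (Synthesis at degree $d$).** *Let $d\ge3$ be odd. If some controller for (2) is certified at level $\gamma$, then a controller of order $n_{\rm x}$ and degree $d$ is certified at level $\gamma\sec(\pi/2d)$. Hence*

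$$\gamma_d\le\sec(\pi/2d)\,\gamma_*.$$

*Proof.* **Two contractions.** This step is the usual elimination argument [3]. Define $0\prec X\preceq Y$ by

$$x^\top Xx=\min_{x_{\rm c}}\chi^\top\Pi\chi,\qquad x^\top Yx=\chi^\top\Pi\chi\big|_{x_{\rm c}=0}.$$

Put $X_{\rm i}=\operatorname{diag}(X,\gamma^2I)$ and $X_{\rm o}=\operatorname{diag}(X,I)$, and define $Y_{\rm i},Y_{\rm o}$ likewise. Choose basis matrices $N$ of $\ker\mathbf C$ and $M$ of $\ker\mathbf B^\top$ with $N^\top Y_{\rm i}N=I$ and $M^\top X_{\rm o}^{-1}M=I$. Set

$$S(\rho)=Y_{\rm o}^{1/2}T(\rho)N,\qquad R(\rho)=M^\top T(\rho)X_{\rm i}^{-1/2}.$$

If $x_{\rm c}=0$ and $\xi=\operatorname{col}(x,w)\in\ker\mathbf C$, then $u$ and the next controller state vanish. Thus (4) gives $\|S\|<1$.

For any $\xi\ne0$, using the minimizing $x_{\rm c}$ in (4) gives a $u$ with $|X_{\rm o}^{1/2}(T\xi+\mathbf Bu)|<|X_{\rm i}^{1/2}\xi|$. Since $M^\top X_{\rm o}^{-1/2}$ is a contraction and $M^\top\mathbf B=0$, we obtain $\|R\|<1$. By compactness, $\|R\|,\|S\|\le r$ on $\mathcal P$ for some $r\in(0,1)$.

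**Completion.** As $X\preceq Y$, the constant matrices $E=M^\top Y_{\rm o}^{-1/2}$ and $F=X_{\rm i}^{1/2}N$ are contractions. Define the affine functions

$$a=M^\top TN=ES=RF,\qquad b=R(I-FF^\top)^{1/2},\qquad c=(I-E^\top E)^{1/2}S.$$

Then $aa^\top+bb^\top=RR^\top$ and $a^\top a+c^\top c=S^\top S$. By Lemma 5, the matrix $\tilde\Psi(\rho)=r\Psi(a/r,b/r,c/r)$ has degree $d$ and norm at most $r$. The matrices

$$V_{\rm o}=\operatorname{col}\big(\varepsilon E,\tau E,(I-E^\top E)^{1/2}\big),\qquad V_{\rm i}=\operatorname{col}\big(\varepsilon F^\top,\tau F^\top,(I-FF^\top)^{1/2}\big)$$

have orthonormal columns. With $I_{\rm i},I_{\rm o}$ of the form $\operatorname{col}(I,0,0)$, the first block column and row of $\tilde\Psi$ are

$$\tilde\Psi I_{\rm i}=V_{\rm o}S,\qquad I_{\rm o}^\top\tilde\Psi=RV_{\rm i}^\top.\tag{5}$$

**New storage.** For $\bullet\in\{{\rm i},{\rm o}\}$, let $\Pi_\bullet\succ0$ be the matrix of the quadratic form

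$$(\xi,\xi_{\rm c})\mapsto\xi^\top X_\bullet\xi+(\xi-\xi_{\rm c})^\top(\varepsilon^{-2}Y_\bullet-X_\bullet)(\xi-\xi_{\rm c}).$$

Note that $\Pi_\bullet\operatorname{col}(\xi,\xi)=\operatorname{col}(X_\bullet\xi,0)$. Put $H_\bullet=[I_\bullet\ \ V_\bullet]$ and

$$
J_{\rm i}=\Pi_{\rm i}^{1/2}\begin{bmatrix}\varepsilon N&X_{\rm i}^{-1/2}\\0&X_{\rm i}^{-1/2}\end{bmatrix},\qquad
J_{\rm o}=\Pi_{\rm o}^{1/2}\begin{bmatrix}X_{\rm o}^{-1}M&\varepsilon Y_{\rm o}^{-1/2}\\X_{\rm o}^{-1}M&0\end{bmatrix}.
$$

Direct multiplication gives

$$
J_{\rm i}^\top J_{\rm i}=H_{\rm i}^\top H_{\rm i}=\begin{bmatrix}I&\varepsilon F^\top\\ \varepsilon F&I\end{bmatrix}\succ0,\qquad
J_{\rm o}^\top J_{\rm o}=H_{\rm o}^\top H_{\rm o}=\begin{bmatrix}I&\varepsilon E\\ \varepsilon E^\top&I\end{bmatrix}\succ0.
$$

Hence $\Gamma_\bullet=H_\bullet J_\bullet^\dagger$ is a constant partial isometry with $\Gamma_\bullet J_\bullet=H_\bullet$ and $\Gamma_\bullet^\top H_\bullet=J_\bullet$. Define

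$$W(\rho)=\Pi_{\rm o}^{-1/2}\Gamma_{\rm o}^\top\tilde\Psi(\rho)\Gamma_{\rm i}\Pi_{\rm i}^{1/2}.$$

By (5),

$$
W\begin{bmatrix}\varepsilon N\\0\end{bmatrix}=\Pi_{\rm o}^{-1/2}\Gamma_{\rm o}^\top V_{\rm o}S=\begin{bmatrix}\varepsilon TN\\0\end{bmatrix},\qquad
[M^\top\ \ 0]\,W=RV_{\rm i}^\top\Gamma_{\rm i}\Pi_{\rm i}^{1/2}=[M^\top T\ \ 0].
$$

**Controller.** Put $\tilde B=\operatorname{diag}(\mathbf B,I)$ and $\tilde C=\operatorname{diag}(\mathbf C,I)$. The last two identities say that $W-\operatorname{diag}(T,0)$ vanishes on $\ker\tilde C$ and maps into the range of $\tilde B$. Therefore

$$W=\operatorname{diag}(T,0)+\tilde B\tilde K\tilde C,\qquad \tilde K=\tilde B^\dagger\big(W-\operatorname{diag}(T,0)\big)\tilde C^\dagger.$$

The matrix $\tilde K$ has degree $d$. It maps $(y,x_{\rm c},w_{\rm c})$ to $(u,x_{{\rm c}+},z_{\rm c})$, where $w_{\rm c},z_{\rm c}$ are auxiliary signals. Setting $w_{\rm c}=0$ and discarding $z_{\rm c}$ gives a controller (3) of order $n_{\rm x}$. Since $\|\Pi_{\rm o}^{1/2}W\Pi_{\rm i}^{-1/2}\|\le r$, its closed loop satisfies

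$$V(\chi_+)+|z|^2\le r^2\big(V(\chi)+\varepsilon^{-2}\gamma^2|w|^2\big),$$

where $V(\chi)=x^\top Xx+(x-x_{\rm c})^\top(\varepsilon^{-2}Y-X)(x-x_{\rm c})$. ∎

*Remark 7.* Once $X$ and $Y$ are known, the construction requires no further optimization. They can be found from the vertex LMIs, as in [2].

### D. Primal controller realization

Let the target $(x^*,w^*,u^*,z^*,y^*)$ be any trajectory of (1). The realization in [1] is

$$
\begin{bmatrix}u_k-u_k^*\\ \Delta x_{{\rm c},k+1}\end{bmatrix}
=\int_0^1K\big(\psi(x_k^*+\lambda(x_k-x_k^*))\big)\,d\lambda\;
\begin{bmatrix}y_k-y_k^*\\ \Delta x_{{\rm c},k}\end{bmatrix}.\tag{6}
$$

Its *tracking gain* is the supremum of $\|z-z^*\|_2/\|w-w^*\|_2$ over all targets and all $0\ne w-w^*\in\ell_2$, with $x_0=x_0^*$ and $\Delta x_{{\rm c},0}=0$. Our nonlinear statements concern this gain, which compares a trajectory with the target used in (6). Part (i) of the next lemma is essentially due to [1].

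**Lemma 8 (Tracking gain).** *Let $K$ be continuous.*

*(i) If $K$ is certified at level $\gamma$, the tracking gain is at most $\gamma$, and $x_k-x_k^*\to0$ exponentially when $w=w^*$.*

*(ii) For every target, the tracking gain is at least the $\ell_2$-gain of (2), (3) along $\rho_k=\psi(x_k^*)$.*

*Proof.* By the fundamental theorem of calculus, the deviations from the target satisfy (2), (3) with $T$ and $K$ replaced by their averages over $\lambda$. Their closed-loop matrix is thus an average of closed-loop matrices of (2), (3). By (4) and compactness, these have norm uniformly less than one for fixed weights. The average does too, which proves (i). For (ii), take $w=w^*+\eta\,\delta w$, divide the deviations by $\eta$, and let $\eta\to0$ on each finite horizon. ∎

## IV. Optimality of the Bounds

### A. Amplification of a one-step obstruction

A lower bound must cover controllers with any amount of memory. We reduce it to a static problem. Let $a(\rho)\in\mathbb R^{n\times n}$, $b(\rho)\in\mathbb R^{n\times1}$ and $c(\rho)\in\mathbb R^{1\times n}$ be affine, with $[a\ \ b]$ and $\operatorname{col}(a,c)$ contractions on $\mathcal P$. For a degree $D\ge1$, define

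$$
\Phi(g)=\min_{\deg p\le D}\ \max_{\rho\in\mathcal P}\left\|\begin{bmatrix}a(\rho)&g\,b(\rho)\\ g\,c(\rho)&p(\rho)\end{bmatrix}\right\|.\tag{7}
$$

The minimum exists by coercivity in finite dimension, and $\Phi$ is 1-Lipschitz.

**Lemma 9 (Amplification).** *Let $G\ge1$. If $\Phi(g)>g$ for all $g\in[1,G]$, there is a model (2) on $\mathcal P$ with $\gamma_*\le1$ and $\underline\gamma_D\ge G$.*

*Proof.* Call a finite system

$$\xi_{l+1}=A_l(\rho_l)\xi_l+B_lu_l,\qquad y_l=C_l\xi_l,\qquad 0\le l<L,$$

a *chain* if $\xi_0,\xi_L$ are scalar, each $A_l$ is affine, and for each $l$ and $\rho$ some matrix $k_l(\rho)$ makes $A_l(\rho)+B_lk_l(\rho)C_l$ a contraction.

We allow a chain any controller of degree $D$ with zero initial state, whose matrices and order may also depend on $l$. The chain *forces* $g$ if, for every such controller, some scheduling sequence takes $\xi_0=1$ to $|\xi_L|\ge g$. The empty chain forces $1$.

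Choose $\eta>0$ with $\Phi(g)\ge g+2\eta$ on $[1,G]$. From a chain forcing $g\in[1,G]$, we construct one forcing $g+\eta$.

**Core.** On $\mathbb R^n\times\mathbb R$, concatenate:

1. the given chain on the last coordinate, with the first $n$ coordinates held fixed, unmeasured and unactuated;
2. one stage with matrix $\begin{bmatrix}a&b\\c&0\end{bmatrix}$, in which only the last coordinate is measured and actuated;
3. a second copy of part 1.

Part 2 is admissible by Lemma 3. Fix a controller. Its restrictions to parts 1 and 3, started from zero, are controllers for the given chain. Fix scheduling sequences for these parts that produce outputs $g_1$ and $g_2$ with $|g_1|,|g_2|\ge g$. Let $\rho$ be the scheduling value in part 2.

Start the core with zero controller state. An input $(v,0)$ is invisible to the controller through parts 1 and 2, so it ends as $(av,g_2cv)$. The input $(0,1)$ becomes $(0,g_1)$ after part 1 and ends as $(g_1b,p(\rho))$. Here $p$ has degree at most $D$, since $\rho$ enters only one stage. The transfer matrix of the core is therefore

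$$H=\begin{bmatrix}a&g_1b\\ g_2c&p\end{bmatrix}.$$

Multiplying by the contractions $\operatorname{diag}(I,g/g_2)$ on the left and $\operatorname{diag}(I,g/g_1)$ on the right gives a matrix as in (7). Thus $\|H\|\ge g+2\eta$ for some $\rho$.

**Choice of directions.** Take a finite set of unit vectors $v_j\in\mathbb R^{n+1}$ such that

$$\max_{i,j}|v_i^\top Hv_j|\ge\frac{G+\eta}{G+2\eta}\|H\|\quad\text{for every matrix }H.$$

Choose orthogonal $O_j$ with $O_je_1=v_j$, where $e_1$ is the first unit vector, and an affine surjection $t:\mathcal P\to[0,1]$. Before the core, insert the stage $e_1$ and then, for each $j$, a stage $(1-t(\rho))I+t(\rho)O_j$. After the core, insert the transposed stages in reverse order.

None of these stages is measured or actuated, so the controller state is zero when the core starts. The scheduling can select any $v_j$ before the core and any $v_i^\top$ after it. The resulting chain forces $g+\eta$. Finitely many repetitions give a chain forcing $G$.

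**Time-invariant model.** Give each stage its own state, input and measurement:

$$x^0_{k+1}=w_k,\qquad x^{l+1}_{k+1}=A_l(\rho_k)x^l_k+B_lu^l_k,\qquad y^l_k=C_lx^l_k,\qquad z_k=x^L_k.$$

The controller $u^l=k_l(\rho)y^l$ is certified at every level $\gamma>1$ by the storage $\sum_l\lambda_l|x^l|^2$ with $\gamma^2>\lambda_0>\dots>\lambda_L>1$. Hence $\gamma_*\le1$.

Now take any controller of degree $D$, apply a unit impulse $w_0=1$, and put $\xi_l=x^l_{l+1}$. At time $l+1$, group all other plant states with $x_{\rm c}$. This group starts at zero, is driven by $\xi_l$ only through $C_l\xi_l$, and affects $\xi_{l+1}$ only through $u^l$. Its matrices have degree $D$, so it is an allowed controller for the chain. Consequently $|z_{L+1}|\ge G$ for some scheduling sequence. ∎

### B. Polynomial controllers

**Theorem 10 (Sharpness).** *Let $d\ge1$ be odd and $1\le G<\sec(\pi/2d)$. There is a model (2) with three scheduling variables such that $\gamma_*\le1$ and $\underline\gamma_{d+1}\ge G$.*

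*Proof.* Take $D=d+1$ and $\rho=(a,b,c)$. First consider (7) on

$$\mathcal D=\{(a,b,c)\in\mathbb R^3:\ a^2+b^2\le1,\ a^2+c^2\le1\}.$$

Suppose $\Phi_{\mathcal D}(g)\le g$ for some $g\in[1,G]$, and put $\alpha=1/g$. Then $\begin{bmatrix}\alpha a&b\\c&p\end{bmatrix}$ is a contraction on $\mathcal D$ for some $p$ of degree at most $d+1$.

Sign changes of rows and columns show that $s_1s_2s_3\,p(s_1a,s_2b,s_3c)$ has the same property for all $s_i=\pm1$. By averaging, we may assume that $p$ is odd in each variable. It is then divisible by $abc$ and has degree at most $d$.

Restrict to $a=\sigma$ and $b=c=\sqrt{1-\sigma^2}$, with $|\sigma|\le1$. There $p=-(1-\sigma^2)\varphi(\sigma)$, where $\varphi$ is odd of degree at most $d-2$, and zero if $d=1$. The matrix is symmetric and lies between $-I$ and $I$, so

$$(1\mp\alpha\sigma)(1\mp p)\ge1-\sigma^2.$$

Multiplying by $1\pm\alpha\sigma$ and rearranging gives

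$$\Big|(1-\sigma^2)\big(\alpha\sigma-(1-\alpha^2\sigma^2)\varphi(\sigma)\big)\Big|\le(1-\alpha^2)\sigma^2.$$

The polynomial on the left is nonzero, because its second factor equals $1$ at $\sigma=g$. Hence $\alpha<1$, and this polynomial equals $(1-\alpha^2)\sigma^2\omega(\sigma)$ for an odd polynomial $\omega$ of degree at most $d$. Moreover,

$$|\omega|\le1\text{ on }[-1,1],\qquad\omega(1)=0,\qquad\omega(g)=-1.$$

Let $\sigma_0$ be the first point of $(1,g]$ with $|\omega(\sigma_0)|=1$. Then $\omega(\sigma_0\cos\theta)$ has maximal modulus at $\theta=0$ and vanishes at $\arccos(1/\sigma_0)<\pi/2d$. This contradicts Lemma 4.

Thus $\Phi_{\mathcal D}(g)>g$ on $[1,G]$. By continuity, $r\Phi_{\mathcal D}(g)>g$ there for some $r<1$. Choose a polytope with $r\mathcal D\subset\mathcal P\subset\mathcal D$. Scaling gives $\Phi_{\mathcal P}\ge r\Phi_{\mathcal D}$, so Lemma 9 applies. ∎

Since $\underline\gamma_{d+1}\le\gamma_{d+1}\le\gamma_d$, Theorems 6 and 10 establish the table in Section I.

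### C. Affine controllers

**Theorem 11 (Simplex dichotomy).** *If $\mathcal P$ is a simplex, then $\gamma_1=\gamma_*$ for every model (2) on $\mathcal P$. If $\mathcal P$ is any other polytope, then for every $G\ge1$ some model (2) on $\mathcal P$ has $\gamma_*\le1$ and $\underline\gamma_1\ge G$.*

*Proof.* The first claim is the vertex argument of [2]: interpolate the vertex values of a certified controller affinely and use convexity of the norm.

For the second claim, we first circumscribe an ellipsoid through at least $n_\rho+2$ vertices. The affine functions $\ell$ with $\ell(\rho)\ge|\rho|^2$ at all vertices form a nonempty polyhedron without lines. At an extreme point $\ell$, equality holds at $n_\rho+1$ affinely independent vertices. One of their barycentric coordinates, say $\lambda$, is negative at some further vertex. For $t\ge0$, the strictly convex quadratic

$$Q_t=|\rho|^2-\ell+t\lambda(\lambda-1)$$

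vanishes at the chosen vertices. Take the largest $t$ for which $Q_t\le0$ at all vertices. It is finite, and $Q_t$ then vanishes at an additional vertex. Up to a positive factor, $Q_t=|v(\rho)|^2-1$ with $v$ affine and invertible. Thus $|v|\le1$ on $\mathcal P$, with equality at an affinely dependent set of vertices.

Take a minimal dependent subset $\{\rho_i\}$ and write $v_i=v(\rho_i)$. Its dependence

$$\textstyle\sum_i\mu_i=0,\qquad\sum_i\mu_i\rho_i=0,\qquad\sum_i|\mu_i|=1$$

is unique up to sign, and all $\mu_i$ are nonzero. The contraction $a_0=\sum_i\mu_iv_iv_i^\top$ is nonzero. Otherwise the numbers $\mu_i\,e^\top v_i$ would form a dependence for every vector $e$, and uniqueness would make all $v_i$ equal.

Choose $0<\eta<\operatorname{tr}(a_0^2)/(2G)$, which implies $\eta<1$, and set

$$a=\eta a_0,\qquad b=c^\top=\sqrt{1-\eta^2}\,v(\rho).$$

Then $[a\ \ b]$ and $\operatorname{col}(a,c)$ are contractions. Suppose an affine $p$ achieves $\Phi(g)\le g$ for some $g\in[1,G]$. Testing (7) at $\rho_i$ with the unit vectors $\operatorname{col}(v_i,\pm1)/\sqrt2$ gives

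$$|\eta\,v_i^\top a_0v_i+p(\rho_i)|\le2g\big(1-\sqrt{1-\eta^2}\big)\le2G\eta^2.$$

Summing with weights $\mu_i$ eliminates $p$ and yields $\operatorname{tr}(a_0^2)\le2G\eta$, a contradiction. Lemma 9 with $D=1$ finishes the proof. ∎

### D. Nonlinear plants

The degree bounds are not caused by scheduling sequences that a nonlinear plant cannot produce.

**Theorem 12 (Sharpness for the tracking gain).** *Let $d\ge1$ be odd and $1\le G<\sec(\pi/2d)$. There is a smooth plant (1), with an affine embedding, for which the realization (6) of every controller of degree $d+1$ has tracking gain greater than $G\gamma_*$.*

*Proof.* Take the model of Theorem 10 for some $G'\in(G,\sec(\pi/2d))$. Its matrix $C_{\rm z}$ is constant. Replace $A(\rho)$ by $A(\rho)+\Delta$, where the entries of $\Delta$ are new scheduling variables in $[-\eta,\eta]$. Also add a new disturbance $\eta w'$, with $w'\in\mathbb R^{n_{\rm x}}$, to the state equation. The certificate in Lemma 9 has a uniform margin, so $\gamma_*<G'/G$ for small $\eta>0$.

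Let $(\rho^j)_{j\ge1}$ be dense in $\mathcal P$ and fix $\rho^0\in\mathcal P$. Let $\vartheta$ be a smooth, compactly supported, $[0,1]$-valued function equal to one near the origin. By letting it vary slowly in $\log|x|$, we can make $\sup|x||\nabla\vartheta(x)|$ arbitrarily small. Choose points $p_j$ such that the functions $\vartheta_j(x)=\vartheta(x-p_j)$ have disjoint supports. Put $h(x)=C_{\rm z}x$ and

$$f(x)=A(\rho^0)x+\sum_j\vartheta_j(x)\big(A(\rho^j)-A(\rho^0)\big)(x-p_j).$$

Then $\partial f/\partial x=A(\rho(x))+\Delta(x)$, where $\rho(x)=\rho^0+\sum_j\vartheta_j(x)(\rho^j-\rho^0)\in\mathcal P$. For suitable $\vartheta$, the entries of $\Delta(x)$ lie in $[-\eta,\eta]$. This is an affine embedding with $\psi(p_j)=(\rho^j,0)$.

Because of $w'$, every sequence of points $p_j$ is the state of a target. Lemma 8(ii), density and continuity on finite horizons show that the tracking gain is at least $G'>G\gamma_*$. ∎

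## V. Example

The example in [1] has one sine nonlinearity. Its scheduling set is an interval, so affine synthesis is lossless there by Theorem 11. Two sines already allow an unbounded loss. For $0<\beta<1$, consider

$$
\begin{aligned}
x_{1,k+1}&=\beta\sin x_{1,k}+u_k+w_k,\\
x_{2,k+1}&=x_{1,k}+\beta\sin x_{2,k},\qquad y_k=z_k=x_{2,k},
\end{aligned}\tag{8}
$$

with $\rho_i=\cos x_i$ and $\mathcal P=[-1,1]^2$. Put $\nu=1-\beta^2$.

**Theorem 13 (Failure of affine scheduling).** *For (8) with this embedding:*

*(i) The realization of every affine controller, of any order, has tracking gain at least $(1-\beta)^{-2}$. Pure feedforward $u=u^*$ attains this value.*

*(ii) The static controller $\delta u=-\frac{\nu\beta^2}{3-\nu}\rho_1\rho_2\,\delta y$ is certified at level $\frac{3\sqrt3}{2}\nu^{-3/2}$.*

*Proof.* (i) Apply an impulse $\delta w_j=1$ to the differential closed loop. By induction on $k>j$, the state $\delta x_{1,k}$ has degree at most $k-j-1$ in the scheduling values, while $\delta x_{2,k}$ and $\delta x_{{\rm c},k}$ have degree at most $k-j-2$. A negative degree means that the quantity is zero. Hence

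$$\delta u_k=\sum_{j<k}H_{kj}\,\delta w_j,\qquad\deg H_{kj}\le k-j-1.$$

Let $s_0,s_1,\dots$ be independent uniform signs, and set $\rho_{1,k}=s_{k+1}$ and $\rho_{2,k}=s_k$. Every such sequence occurs along a target: take $x^*_{i,k}\in\{0,\pi\}$ with these cosines, $u_k^*=x^*_{1,k+1}$ and $w^*=0$.

Put $t_k=s_0\cdots s_{k-1}$ and $\delta w_k=t_{k+2}\omega_k$, with deterministic $\omega\in\ell_2$. The variables $\xi_{1,k}=t_{k+1}\delta x_{1,k}$ and $\xi_{2,k}=t_k\delta x_{2,k}$ satisfy

$$\xi_{1,k+1}=\beta\xi_{1,k}+\omega_k+t_{k+2}\delta u_k,\qquad\xi_{2,k+1}=\xi_{1,k}+\beta\xi_{2,k}.$$

The product $t_{k+2}t_{j+2}$ consists of $k-j$ distinct signs, so it is orthogonal to $H_{kj}$. Thus $\mathbb E[t_{k+2}\delta u_k]=0$ and $\mathbb E\xi_2=(q-\beta)^{-2}\omega$, where $q$ is the forward shift.

This filter has gain $(1-\beta)^{-2}$. Since $\mathbb E\|\delta z\|_2^2\ge\|\mathbb E\xi_2\|_2^2$ and $\|\delta w\|_2=\|\omega\|_2$, Lemma 8(ii) gives the lower bound. Feedforward attains it because the sine is 1-Lipschitz.

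(ii) Use the storage $\frac9{2\nu^2}\delta x_1^2+\frac3{2\nu}\delta x_2^2$. Then (4) requires

$$
\left\|\begin{bmatrix}\beta\rho_1&-\kappa\rho_1\rho_2&\mu\\ \alpha&\beta\rho_2&0\\0&\mu&0\end{bmatrix}\right\|<1,\qquad
\alpha=\sqrt{\tfrac\nu3},\quad\mu=\sqrt{\tfrac{2\nu}3},\quad\kappa=\frac{\alpha\beta^2}{1-\alpha^2}.
$$

The matrix is affine in each $\rho_i$ separately, so it suffices to check the vertices. The four vertex matrices differ only by signs of rows and columns. At $\rho=(1,1)$, deleting the first row or the second column leaves a matrix of norm less than one, because $(1-\alpha^2)(1-\mu^2)>\beta^2$. The entry $-\kappa$ is the completion given by Lemma 3. ∎

For $\beta=0.9$, the coefficient of the sine in [1], every affine design has tracking gain at least $100$. The single product term $\rho_1\rho_2$ brings it below $31.4$. The ratio of the two bounds tends to infinity as $\beta\to1$.

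## VI. Conclusion

We have determined the cost of polynomial scheduling for affine DT models of the form (2), relative to the best constant quadratic certificate. Affine and quadratic controllers can lose an unbounded factor. Cubic controllers lose less than $15.5\%$, and the exact worst-case factor at odd degree $d$ is $\sec(\pi/2d)$. The models proving sharpness for $d\ge3$ grow in dimension as this factor is approached, so the best constants at a fixed state dimension remain open. Controllers whose matrices also depend on past scheduling values are not covered by the lower bounds.
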